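# Quasirandom null spaces and sharp thresholds for low-rank matrix recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deterministic conditions such as the $p$-spherical section property locate the limits of low-rank recovery only up to constant factors. We give deterministic conditions that locate them exactly. We assume that the two dimensions and the rank grow proportionally, that the number of measurements is proportional to the number of entries, and that the unknown matrix has uniformly random singular vectors. Call a null space *quasirandom* if two rearrangements of its centered projector have small spectral norm. We prove that this checkable condition is necessary and sufficient for all fixed iterations of projections and Lipschitz singular value maps to behave as they do for Gaussian measurements. Suppose that the $p$-spherical section property also holds, with a constant proportional to the dimension. Then, with probability tending to one, nuclear norm minimization has exactly the Gaussian phase transition, and rank-$r$ matrices of bounded condition number are stably recovered in polynomial time from $(1+\varepsilon)r(m+n-r)$ measurements.

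## 1. Introduction

In low-rank matrix recovery one observes $b=\mathcal A(X_0)$, where $X_0\in\mathbb R^{m\times n}$ has rank $r$, $m\le n$, and $\mathcal A$ is a linear map onto $\mathbb R^M$. The natural model,
$$\min_X\ \operatorname{rank}(X)\quad\text{s.t.}\quad \mathcal A(X)=b,\tag{1}$$
is NP-hard. It is usually replaced by nuclear norm minimization,
$$\min_X\ \|X\|_*\quad\text{s.t.}\quad \mathcal A(X)=b,\tag{2}$$
or by Schatten-$p$ minimization with $0<p<1$,
$$\min_X\ \|X\|_p\quad\text{s.t.}\quad \mathcal A(X)=b.\tag{3}$$

Extending Dvijotham and Fazel [12], Feng and Zhang [13] introduced the *$p$-spherical section property with constant $\Delta$*:
$$\|Z\|_p\ge\Delta^{1/p-1/2}\|Z\|_F\qquad\text{for all }Z\in\operatorname{Null}(\mathcal A).$$
They showed that it makes $X_0$ the unique solution of (1) and (3) when $r<\Delta/12$. About $n\Delta$ measurements are necessary and sufficient for the property [7, 12], so this guarantee has the right order. It does not tell us where each method starts to work.

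Exact thresholds are known for random operators. For Gaussian measurements, (2) has a sharp phase transition [2, 10]. It lies above the number $d=r(m+n-r)$ of degrees of freedom, below which a generic rank-$r$ matrix is not determined by $b$. Romanov and Gavish [23] gave numerical evidence that nonconvex iterations approach $d$, and conjectured that this bound is tight.

Gaussian predictions have been extended to several ensembles of independent measurements [1, 20, 21, 28]. For sparse vectors they were observed for deterministic matrices [19], and proved for separable methods with nearly deterministic matrices [11, 27]. The deterministic results for low-rank matrices that we know of, such as completion on expanders [3], lose at least constant factors.

In this paper we identify the deterministic null spaces that have Gaussian behavior (Theorem 2.2). The $p$-spherical section property then turns asymptotic statements into exact ones. We obtain the Gaussian threshold for (2), and the threshold $d$ for (1), for local solutions of (3), and for a polynomial-time algorithm.

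All results concern proportional dimensions and a matrix $X_0$ with random singular vectors, so they are not uniform in $X_0$. The result for (1) assumes distinct singular values, and the exact algorithm assumes a bounded condition number.

Section 2 defines quasirandomness and proves that it characterizes Gaussian behavior. Section 3 treats exact recovery. Section 4 gives the algorithm and its error bound, and Section 5 concludes.

## 2. Quasirandom null spaces

Write $\|\cdot\|$ for the spectral norm and $|X|=\|X\|_F/\sqrt m$. Let $P$ be the orthogonal projection onto $\operatorname{Null}(\mathcal A)^\perp$. Put $P^\perp=I-P$, $\delta_n=M/(mn)$ and $W=P-\delta_nI$. Then
$$\|W\|\le1,\qquad \operatorname{tr}W=0,\qquad W^2=\delta_n(1-\delta_n)I+(1-2\delta_n)W.\tag{4}$$

Throughout the paper
$$n\to\infty,\qquad m/n\to\beta\in(0,1],\qquad \delta_n\to\delta\in(0,1),$$
and *whp* means with probability tending to one. Constants do not depend on $n$. The letter $G$ denotes an $m\times n$ matrix with independent $N(0,1/n)$ entries.

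**Definition 2.1.** Write the entries of $W$ as $W_{ia,jb}$, with $i,j\le m$ and $a,b\le n$. Let $W^R$ be the matrix of these entries with rows $(i,j)$ and columns $(a,b)$. Let $W^\Gamma$ be the one with rows $(i,b)$ and columns $(j,a)$. Put
$$\eta=\frac1n\max\{\|W^R\|,\|W^\Gamma\|\}.$$
The null spaces are *quasirandom* if $\eta\to0$.

Always $\eta\le1$, and $\eta$ is computable in polynomial time. The name comes from the first example below and the quasirandom graphs of [8].

**Proposition 1.** (a) *If $\mathcal A$ samples the entries marked by a 0–1 matrix $\Omega$, then quasirandomness means $\|\Omega-\delta_n\mathbf 1\mathbf 1^T\|=o(n)$.*

(b) *Let $m=n=2^k$, and define the real Pauli matrices by $\sigma_{u,v}e_x=(-1)^{v\cdot x}e_{x+u}$ for $u,v,x\in\mathbb F_2^k$. If $\mathcal A$ measures those indexed by a set $\Omega$, then*
$$\eta=\max_\ell\ n^{-2}\Big|\sum_{u,v}(1_\Omega(u,v)-\delta_n)(-1)^{\ell(u,v)}\Big|,$$
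*where $\ell$ runs over the linear forms and their sums with $u\cdot v$.*

*Proof.* For the projection onto a unit matrix $w$, the two rearrangements are the maps
$$Y\mapsto wYw^T\qquad\text{and}\qquad Y\mapsto wY^Tw.\tag{5}$$
In (a) this gives $\|W^R\|=\|\Omega-\delta_n\mathbf 1\mathbf 1^T\|$ and $W^\Gamma=W$. In (b) both rearrangements are diagonal in the Pauli basis. Their eigenvalues follow from the commutation relations and $\sigma_{u,v}^T=(-1)^{u\cdot v}\sigma_{u,v}$. ∎

**Proposition 2.** *Let $\mathcal A(X)_k=\langle A_k,X\rangle$. Suppose that the $A_k$ are independent standard Gaussian matrices, or independent products $u_kv_k^T$ of independent standard Gaussian vectors. Then whp $\eta=O(\sqrt{\log n/n})$, and the $1$-spherical section property holds with $\Delta\ge cn$.*

*Proof.* Both laws are invariant under left and right rotations, so $\mathbb EP=\delta_nI$. Let $\Pi$ project onto the orthogonal complement of $\{A_l:l\ne k\}$, and put $a=A_k/\|A_k\|_F$ and $w=\Pi a/\|\Pi a\|_F$. Then $P=I-\Pi+P_w$, where $P_w$ projects onto $w$. Hence the $k$-th difference of the Doob martingale of $P$ is $(\mathbb E_k-\mathbb E_{k-1})P_w$.

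Condition on the other measurements. The matrix $a$ is isotropic, and concentration on spheres gives $\|\Pi a\|_F^2\ge(1-\delta)/2$ outside an event of probability $e^{-cn}$. So the conditional means of $ww^T$ and $w^Tw$ have norm $O(1/n)$.

The maps (5) have norm at most 1. Their products with their adjoints are Kronecker products of two factors from $\{ww^T,w^Tw\}$. The rearranged martingales therefore have predictable variation $O(M/n)=O(n)$, and the matrix Freedman inequality [25] gives the bound on $\eta$.

By [5] and [4], respectively, whp a suitably scaled norm of $\mathcal A(X)$ lies between $\|X\|_F$ and $C\|X\|_F$ for all $X$ of rank at most $k=\lfloor cn\rfloor$. Split a null matrix $Z$ into blocks $Z_0,Z_1,\dots$ of $k$ consecutive singular values. Then
$$\|Z\|_F\le(C+1)\sum_{j\ge1}\|Z_j\|_F\le(C+1)\|Z\|_*/\sqrt k.\qquad∎$$

We call $X_0=U\Sigma V^T$ *randomly oriented* if $\Sigma$ is deterministic and $U,V$ are Haar orthogonal matrices, independent of each other and of $\mathcal A$. Let $\mu_Y$ be the uniform distribution on the $2m$ numbers $\pm\sigma_i(Y)$.

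For an odd function $f$, let $f(Y)$ be obtained by applying $f$ to the singular values. If $f$ is Lipschitz, then so is $Y\mapsto f(Y)$ in the Frobenius norm, with the same constant. A *program* is a fixed finite sequence of operations on one input matrix. Each operation forms a linear combination of earlier results, applies $P$, or applies an odd Lipschitz function.

**Theorem 2.2.** *Consider randomly oriented matrices $X_0$ with $\|X_0\|$ bounded and $\mu_{X_0}\to\mu$ weakly.*

(a) *If the null spaces are quasirandom, then for every program $\Phi$, both $|\Phi(X_0)|$ and $\mu_{\Phi(X_0)}$ converge in probability. The limits depend only on $\Phi,\beta,\delta,\mu$. In particular, they equal the limits for Gaussian measurements.*

(b) *Conversely, if $\mu_{WX_0}$ has its Gaussian limit for every such $X_0$, then the null spaces are quasirandom.*

The proof uses diagrams. A *diagram* has $e$ boxes, each with two ports. Each box is labelled by an operator $B$ on $\mathbb R^{m\times n}$ with $\|B\|\le1$. The ports are paired off twice, once by row wires and once by column wires.

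Give each row wire an index $i\le m$ and each column wire an index $a\le n$. A box whose ports carry $(i,a)$ and $(j,b)$ contributes $B_{ia,jb}$. The *value* is the sum, over all indices, of the product of these entries.

The wires form alternating cycles through the ports. If there are $v$ cycles, the *weight* is $n^{v-e-2}$ times the value. We also allow a bare loop, which has $e=0$, $v=1$ and value $m$ or $n$. Let $H$ be the multigraph whose vertices are the boxes and whose edges are the wires. A diagram is *connected* if $H$ is.

To *erase* a box, remove it, join its two row ends, and join its two column ends. In a connected diagram there are three possible outcomes:

- Two cycles merge, and the diagram stays connected.
- One cycle remains one cycle, and the diagram stays connected.
- One cycle splits in two, and at most two components result.

**Lemma 2.3.** *Consider a connected diagram.*

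(a) *Cutting any wire gives a square matrix $K$, whose trace is the value, with $\|K\|\le n^{e-v+1}$. Hence the weight has modulus at most 1.*

(b) *If $e\ge1$, all labels are $W$, and every cycle has at least four ports, then the weight has modulus at most $\max\{\eta,1/n\}$.*

*Proof.* We use the ordering method of Mingo and Speicher [18]. Suppose that $H$ has no loops, and order the boxes. Regard each box as a linear map from its wires leading to earlier boxes to those leading to later ones. The value is a composition of these maps tensored with identities, so it is bounded by the product of their norms.

Call a port *extreme* if its two wires both lead earlier or both lead later, and *mixed* otherwise.

- A box with two mixed ports has norm at most $\|B\|_F\le n$, and at most $\eta n$ if $B=W$.
- A box with one mixed port has norm at most $\sqrt n$. Indeed, contracting one index of $B$ with a unit vector leaves Frobenius norm at most $\sqrt n$.
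- A box with no mixed port has norm at most 1, unless it is a source or a sink. In that case it has norm at most $n$.

With $x$ extreme ports and $z$ sources and sinks in total, we get
$$|\text{value}|\le n^{e-x/2+z}.\tag{6}$$
There is an extra factor $\eta$ if a box labelled $W$ has two mixed ports. Every cycle has a positive even number of extreme ports, since the order is acyclic.

We also use the following fact [15]. A 2-connected graph with an edge $st$ has an order in which $s$ is the only source and $t$ is the only sink.

*Case 1: $H$ has no loop and no cut vertex.* For (a), attach unit vectors $s,t$ to the two ends of the cut wire. Order the boxes so that $s$ and $t$ are the only source and sink. The $v-1$ uncut cycles give $x\ge2(v-1)$, and no box is a source or sink. So $\|K\|\le n^{e-v+1}$.

For (b), choose an order of the uncut diagram with $z=2$. If $x>2v$, then (6) bounds the weight by $1/n$. If $x=2v$, there are at least $2v$ mixed ports. Only $2v-4$ extreme ports lie outside the source and the sink. Hence some box has two mixed ports, and the weight is at most $\eta$.

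*Case 2: some box $B$ has a loop or is a cut vertex.* Any set of boxes is left by an even number of row wires and an even number of column wires. So the row wires of $B$ lead to one part of the diagram and its column wires to another. Erasing $B$ gives two connected diagrams, possibly bare loops, with
$$e_1+e_2=e-1,\qquad v_1+v_2=v+1.$$

We prove (a) by induction on $e$; it is trivial for $e=0$. Suppose that the cut wire lies in the second part. The first part supplies a matrix $K_1$ with $\|K_1\|\le n^{e_1-v_1+1}$. Contracting $K_1$ with $B$ gives a matrix of norm at most $\|K_1\|_*\le n\|K_1\|$. After normalization, absorb this matrix into a neighboring box or an end of the cut wire. Induction gives
$$\|K\|\le n^{e_1-v_1+2}\,n^{e_2-v_2+1}=n^{e-v+1}.$$

For (b), let $K_1,K_2$ be the matrices that the two parts present to $B=W$. By (a), the value has modulus at most $\|W^R\|\,\|K_1\|_F\|K_2\|_F\le\eta\,n^{e-v+2}$. ∎

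**Lemma 2.4.** *A fixed connected diagram with labels in $\{I,W\}$ has weight $\pi(m/n,\delta_n)+O(\eta+1/n)$, where the polynomial $\pi$ depends only on the diagram.*

*Proof.* Induct on $e$. Bare loops have weight $m/n$ or 1.

Erasing a box labelled $I$ preserves the value. In the three cases listed above, the old weight is the product of the new weights times $1$, $n^{-1}$ or $n^{-2}$. The factor depends only on the wiring.

Now let all labels be $W$. If a cycle with two ports lies on one box, the value is $\operatorname{tr}W=0$. If it joins two boxes, merge them into one box labelled $W^2$. This preserves the weight, and (4) reduces to smaller diagrams. If no cycle has two ports, apply Lemma 2.3(b). ∎

*Proof of Theorem 2.2.* (a) First take the input to be $G$. A program is odd and Lipschitz, with a constant independent of $n$ and $P$. Apply Gaussian concentration to $|\Phi(G)|$, and to $u^T\Phi(G)v$ on a net of unit vectors. This shows that $|\Phi(G)|$ concentrates and that $\|\Phi(G)\|\le C_\Phi$ whp.

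Next allow odd polynomials in place of Lipschitz functions. By induction, such a polynomial program agrees whp with a Lipschitz one: alter each polynomial outside a large interval. Its output is a linear combination of monomials built from $G$ by the operations $Y\mapsto WY$ and $(Y_1,Y_2,Y_3)\mapsto Y_1Y_2^TY_3$.

For two monomials, $\langle Y,Y'\rangle$ is a tree of $v$ cycles joined by $v-1$ boxes labelled $I$ or $W$. Each triple product gives a cycle with four ports. The inner product and each application of $W$ give a cycle with two ports. The remaining $2k$ ports carry $G$.

Wick's formula pairs these ports by $k$ identity boxes, with a factor $n^{-k}$. Since $v-e-2=-k-1$, the quantity $n^{-1}\mathbb E\langle Y,Y'\rangle$ is a sum of weights of connected diagrams.

By Lemma 2.4, $\mathbb E|Y|^2$ has a universal limit for the output $Y$ of any polynomial program. Also $\mathbb E|Y|^4\le m^{-1}\mathbb E\langle Y,YY^TY\rangle$ is bounded. Together with concentration, this gives convergence of $|Y|$ in probability.

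Every Lipschitz program is approximated whp in $|\cdot|$, to any accuracy, by a polynomial program that does not depend on $P$. Indeed, suppose that $\tilde Y$ approximates $Y$ and $\|\tilde Y\|\le C$ whp. Then $f(Y)$ is approximated by $q(\tilde Y)$, where $q$ is an odd polynomial close to $f$ on $[-C,C]$. So $|\Phi(G)|$ has a universal limit.

For general $X_0$, couple $X_0$ and $G$ to have the same singular vectors, with singular values in decreasing order. The Marchenko–Pastur law has no atoms. Hence, for each $\varepsilon>0$, there is an odd Lipschitz $f$, depending only on $\varepsilon,\beta,\mu$, with $|X_0-f(G)|\le\varepsilon$ whp. The claim for $|\Phi(X_0)|$ follows. The claim for $\mu_{\Phi(X_0)}$ follows from $\int f^2\,d\mu_Y=|f(Y)|^2$. Proposition 2 identifies the limits with the Gaussian ones.

(b) By invariance,
$$\mathbb E\prod_{k=1}^4(X_0)_{i_ka_k}=\sum_{\pi,\pi'}w_{\pi\pi'}\,1[i\text{ respects }\pi]\,1[a\text{ respects }\pi'],$$
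where $\pi,\pi'$ run over the three pairings of four points. Here $w_{\pi\pi'}=x/n^2$ for $\pi=\pi'$ and $w_{\pi\pi'}=y/n^3$ otherwise, for some numbers $x,y$. Computing $\|X_0\|_F^4$ and $\|X_0\|_4^4$ from this formula gives
$$x\to\Big(\int t^2d\mu\Big)^2,\qquad(1+\beta)x+\beta y\to\int t^4d\mu.$$

The formula also gives $n^{-1}\mathbb E\|WX_0\|_4^4=x\Theta+y\Theta'$. Here $\Theta$ and $\Theta'$ are sums of three and six weights of diagrams with four boxes.

Two of the six weights are $n^{-4}\|W^R\|_4^4$ and $n^{-4}\|W^\Gamma\|_4^4$. In the other four diagrams any two boxes are adjacent, so every order has $z=2$. An order giving one cycle four extreme ports bounds each of these weights by $1/n$. Thus $\Theta'\ge\eta^4-4/n$.

Concentration on the orthogonal groups [17] and a net give $\|WX_0\|\le C$ outside an event of probability $e^{-n}$. So the hypothesis implies that $x\Theta+y\Theta'$ has its Gaussian limit. Take two laws $\mu$ with equal second moments and different fourth moments. It follows that $\Theta'$ has its Gaussian limit, which is 0 by Lemma 2.3(b). Hence $\eta\to0$. ∎

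## 3. Exact recovery with quasirandomness and the $p$-spherical section property

From now on, $X_0$ is randomly oriented of rank $r$, with $r/n\to\rho\in(0,\beta)$. Let $U_r,V_r$ hold its first $r$ singular vectors. Put
$$S_0=U_rV_r^T,\qquad Q_1=I-U_rU_r^T,\qquad Q_2=I-V_rV_r^T,\qquad QZ=Q_1ZQ_2.$$
The directional derivative of the nuclear norm at $X_0$ is $h(Z)=\langle S_0,Z\rangle+\|QZ\|_*$.

The statistical dimension $\mathsf s(\mathcal K)$ of a closed convex cone is the mean squared length of the projection of a standard Gaussian vector onto it. The two thresholds are
$$\delta_0=\lim\frac{d}{mn}=\frac{\rho(1+\beta-\rho)}\beta,\qquad \delta_1=\lim\frac{\mathsf s(\{h\le0\})}{mn}.$$
The second limit is computed in [2], where it is shown to be the Gaussian phase transition of (2). We have $\delta_1\ge\delta_0$, since $\{h\le0\}$ contains a subspace of dimension $d-1$.

Our hypothesis on $\mathcal A$ is deterministic:

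**(H)** The null spaces are quasirandom, and for some fixed $p_0\in(0,1]$ and $\gamma>0$ they satisfy the $p_0$-spherical section property with $\Delta\ge\gamma n$.

**Theorem 3.1.** *Assume* (H) *and $\delta>\delta_0$. Then the following hold whp.*

(a) *If the nonzero singular values of $X_0$ are distinct, then $X_0$ is the unique solution of* (1).

(b) *For each $p\in(0,1)$, $X_0$ is the unique solution of* (3) *among feasible matrices with $|X-X_0|\le c_p\sigma_r(X_0)$, where $c_p>0$ is a constant.*

**Theorem 3.2.** *If* (H) *holds and $\delta>\delta_1$, then whp $X_0$ is the unique solution of* (2). *If the null spaces are quasirandom and $\delta<\delta_1$, then whp $X_0$ is not a solution of* (2).

**Theorem 3.3.** *Assume* (H) *and $\delta>\delta_0$. Let the nonzero singular values of $X_0$ lie in a fixed interval $[1,\kappa]$. Then whp, for all $\varepsilon\in(0,1/2)$, the algorithm of Section 4 reaches $|X-X_0|\le\varepsilon$ in $O(\log(1/\varepsilon))$ iterations. Each iteration uses one singular value decomposition and one application of $P$.*

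Proposition 2 and rotational invariance give the following consequence.

**Corollary 1.** *For Gaussian measurements, and for rank-one measurements $u_k^TXv_k$ with Gaussian vectors, the conclusions of Theorems 3.1–3.3 hold for every deterministic sequence $X_0$ with the stated ranks and singular values.*

**Remark 1.** Neither half of (H) can be dropped. A quasirandom sampling pattern stays quasirandom when one row is emptied, and that row cannot be recovered.

For the other half, take $\rho$ with $\delta_0<1/2$. Observe half of the rows, together with $\varepsilon mn$ Gaussian measurements, where $\varepsilon<\rho/2$. The spherical section property holds and $\delta>\delta_0$. But the unobserved rows can vary inside the row space of $X_0$ in $rm/2>\varepsilon mn$ dimensions, so $X_0$ is not the unique solution of (1).

We now turn to the proofs. We use Gordon's theorem [14] in the following form. Let $\mathcal K\subset\mathbb R^N$ be a closed convex cone, and let $\Pi$ be a uniformly random projection of rank at least $\mathsf s(\mathcal K)+\varepsilon N$. Then whp
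$$\|\Pi x\|_2\ge c(\varepsilon)\|x\|_2\qquad\text{for all }x\in\mathcal K.\tag{7}$$

The key lemma transfers the spherical section property from $Z$ to its block $QZ$.

**Lemma 3.4.** *Assume* (H) *and $\delta>\delta_0$. There is $c\in(0,1]$ such that whp*
$$\|QZ\|_*\ge c\sqrt m\,\|Z\|_F\qquad\text{for all }Z\in\operatorname{Null}(\mathcal A).\tag{8}$$

*Proof.* Choose $r'$ with $r'/n\to\rho'\in(\rho,\beta)$, so close to $\rho$ that $\rho'(1+\beta-\rho')/\beta<\delta$. Define $Q'_1,Q'_2,Q'$ from the first $r'$ columns of $U,V$. Put $R=P^\perp(I-Q')P^\perp$.

*Step 1: few null directions are almost annihilated by $Q'$.* Realize $U,V$ as singular vectors of $G$. Then $I-Q_1'$ and $I-Q_2'$ are approximated in $|\cdot|$ by $\chi(GG^T)$ and $\chi(G^TG)$. Here $\chi$ is a polynomial with $\chi(0)=0$ and $|\chi|\le2$ on $[0,9]$. Since $\|G\|\le3$ outside an exponentially unlikely event, this replacement changes $n^{-2}\mathbb E\operatorname{tr}R^k$ arbitrarily little for fixed $k$.

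After the replacement, each term of the trace is a ring of $v$ cycles joined by $v$ boxes. Wick's formula adds $l$ boxes and a factor $n^{-l}$, and $n^{-2-l}=n^{v-e-2}$. By Lemma 2.4, $n^{-2}\mathbb E\operatorname{tr}R^k$ has the same limit as for Gaussian measurements.

For those, (7) applied to $\ker Q'$ gives $\|R\|\le1-c_0^2$ whp. Letting $k$ grow, we conclude that whp $R$ has only $o(n^2)$ eigenvalues above $1-c_0^2/4$.

*Step 2: the exceptional null matrices have a small net.* Condition on such a $Q'$. Let $\mathcal N_1$ be the span of the corresponding eigenvectors, and let $\mathcal N_2$ be its orthogonal complement in the null space. Then $Q'\mathcal N_1\perp Q'\mathcal N_2$, and $\|Q'Z\|_F\ge\frac{c_0}2\|Z\|_F$ on $\mathcal N_2$. So the $\mathcal N_2$-component of a null matrix $Z$ is the image of $Q'Z$ under a linear map of norm at most $2/c_0$.

For $t>0$ let
$$\mathcal E=\{Z\in\operatorname{Null}(\mathcal A):\ \|Z\|_F=1,\ \|Q'Z\|_*\le t\sqrt m\}.$$
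The nuclear unit ball has Gaussian width at most $2\sqrt n$. So $\mathcal E$ has width at most $\sqrt{\dim\mathcal N_1}+4tn/c_0\le5tn/c_0$. By Sudakov's inequality [26], for any $c_1>0$ it has a $c_1$-net of size $\exp(Ct^2n^2/(c_0c_1)^2)$.

*Step 3: the remaining randomness handles the net.* By (H) and Hölder's inequality, $\|Z\|_*\ge\gamma^{1/p_0-1/2}\sqrt m$ on $\mathcal E$. Given $Q'$, the projections $Q_1,Q_2$ are independent and $\mathbb EQ_i\succeq(1-r/r')I$. Jensen's inequality gives
$$\mathbb E\|QZ\|_*\ge(1-r/r')^2\|Z\|_*\ge4c_1\sqrt m,$$
with $c_1>0$ independent of $t$.

The function $\|QZ\|_*$ is $O(1)$-Lipschitz, in the Frobenius metric, in the two rotations from $SO(r')$ that determine $Q$. By concentration [17], it is below $2c_1\sqrt m$ with probability at most $e^{-c_2n^2}$, where $c_2$ is independent of $t$.

For small $t$, a union bound over the net gives $\|QZ\|_*\ge c_1\sqrt m$ on all of $\mathcal E$. Unit null matrices outside $\mathcal E$ satisfy $\|QZ\|_*\ge\|Q'Z\|_*>t\sqrt m$. ∎

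For $X=\sum_i\sigma_iu_iv_i^T$, put
$$g(X)=\frac1m\sum_{i>r}\sigma_i,\qquad S(X)=\sum_{r<i\le m}u_iv_i^T.$$

**Lemma 3.5.** *If $\sigma_r(X_0)\ge1$ and $X=X_0+D$, then*
$$\frac{\|QD\|_*}m-10|D|^2\le g(X)\le|D|,\qquad \frac{\langle S(X),D\rangle}m\ge g(X)-4|D|^2.$$

*Proof.* Define $\hat Q_1,\hat Q_2,\hat Q$ from the first $r$ singular vectors of $X$. The best rank-$r$ approximation of $X$ is within $\|D\|_F$ of $X$, which gives $g(X)\le|D|$. It is within $2\|D\|_F$ of $X_0$, so
$$\|\hat Q_1X_0\|_F\le2\|D\|_F,\qquad\|X_0\hat Q_2\|_F\le2\|D\|_F.$$
Since $X_0=X_0X_0^+X_0$, we get $\|\hat QX_0\|_*\le4\|D\|_F^2$. We also get $\|Q_i-\hat Q_i\|_F\le\sqrt8\,\|D\|_F$, and hence $\|QD-\hat QD\|_*\le6\|D\|_F^2$. The remaining claims follow from $mg(X)=\|\hat QX\|_*=\langle S(X),X\rangle$. ∎

*Proof of Theorem 3.1.* (a) By (8), every nonzero null matrix satisfies
$$\operatorname{rank}(QZ)\ge c^2m.\tag{9}$$

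The orbit of $X_0$ is a manifold of dimension $d-r$. Consider its points that satisfy (8) and have a different feasible matrix $X'$ of rank at most $r$. They form a semialgebraic set. Suppose that this set has positive measure. Then, on an open subset of the orbit, we can select $X'$ as a $C^1$ function of $X_0$ with constant rank.

The derivative sends a tangent vector $D$ to a vector $D'$ in the tangent space $T'$ of the fixed-rank manifold at $X'$. Here $D'-D$ is null and $QD=0$. By (8) the derivative is injective, so its image has codimension at most $r$ in $T'$.

Apply (9) to $X'-X_0$. The column space of $X'$ then contains a subspace $L$ of dimension $\lfloor c^2m/2\rfloor$ on which $Q_1$ is injective. The matrices with columns in $L$ and rows in the range of $Q_2$ form a subspace of $T'$. For large $n$ its dimension exceeds $r$, so it contains some $D'\ne0$ from the image. Then $Q(D'-D)=QD'$ is nonzero and has rank at most $c^2m/2$, contradicting (9).

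(b) Scale so that $\sigma_r(X_0)=1$. Let $X=X_0+Z$ be feasible, with $0<z=|Z|\le c/20$. By (8) and Lemma 3.5, $g(X)\ge cz/2$. Also $\frac1m\sum_{i>r}\sigma_i(X)^2\le z^2$. Hölder's inequality gives
$$\frac1m\sum_{i>r}\sigma_i(X)^p\ge\frac{g(X)^{2-p}}{z^{2-2p}}\ge\frac{c^2}4z^p.$$

For $x\ge0$ and $y\ge1$ we have $x^p\ge y^p-|x-y|$. By Mirsky's inequality, the first $r$ singular values therefore lose at most $\|Z\|_*\le mz$. Hence
$$\|X\|_p^p-\|X_0\|_p^p\ge m\,(c^2z^p/4-z),$$
which is positive when $z^{1-p}<c^2/4$. ∎

*Proof of Theorem 3.2.* The subdifferential of the nuclear norm at $X_0$ is $\partial=\{S_0+QY:\|Y\|\le1\}$, and $h$ is its support function. For $\varepsilon\ge0$, minimize
$$\psi_\varepsilon(Y)=\tfrac12\|P^\perp(Y+\varepsilon S_0)\|_F^2+r-\langle S_0,Y\rangle\qquad\text{over }\|Y\|\le1.$$

Projection onto this ball clips the singular values. So $k$ steps of projected gradient descent from 0 form a program with input $S_0$. They come within $m/(2k)$ of the minimum. By Theorem 2.2 and polarization, $m^{-1}\min\psi_\varepsilon$ converges in probability to a number $\ell(\varepsilon)$ that is the same for all quasirandom null spaces.

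For $\|Y\|\le1$, both $\|YV_r-U_r\|_F^2$ and $\|Y^TU_r-V_r\|_F^2$ are at most $2(r-\langle S_0,Y\rangle)$. So $Y'=S_0+QY\in\partial$ satisfies $\|Y-Y'\|_F\le2\sqrt{\psi_\varepsilon(Y)}$. Therefore
$$\|P^\perp(Y'+\varepsilon S_0)\|_F\le4\sqrt{\psi_\varepsilon(Y)}.\tag{10}$$

*Let $\delta<\delta_1$.* The cone generated by $\partial$ is polar to $\{h\le0\}$, so it has statistical dimension $(1-\delta_1+o(1))mn$. For Gaussian measurements, (7) gives $\|P^\perp Y'\|_F\ge c'\sqrt r$ on $\partial$. By (10), $\ell(0)>0$. Hence, for any quasirandom null spaces, whp $\partial$ misses $\operatorname{Null}(\mathcal A)^\perp$. This means that $X_0$ is not optimal.

*Let $\delta>\delta_1$.* For Gaussian measurements, apply (7) to the cone $\{h\le0\}$, with a constant $c'\le1$. Then $h\ge0$ on the null space. For null $Z$, the matrix $Z-h(Z)S_0/r$ lies in the cone, so
$$h(Z)/\sqrt r\ge c'\big(\|Z\|_F-h(Z)/\sqrt r\big).$$
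Thus $h(Z)\ge\varepsilon|\langle S_0,Z\rangle|$ with $\varepsilon=c'/2$. By separation, $\partial+\varepsilon S_0$ meets $\operatorname{Null}(\mathcal A)^\perp$. Hence $\ell(\varepsilon)=0$.

Now assume (H). By (10), whp some $Y'\in\partial$ has $\|P^\perp(Y'+\varepsilon S_0)\|_F=o(\sqrt m)$. Pairing with a null matrix $Z$ gives
$$(1+\varepsilon)|\langle S_0,Z\rangle|\le\|QZ\|_*+o(\sqrt m)\|Z\|_F.$$
By (8), the last term is $o(1)\|QZ\|_*$. So $h(Z)>0$ for every nonzero null $Z$, and $X_0$ is the unique solution. ∎

Theorem 3.3 is the case $E=0$ of Theorem 4.1(b) below.

## 4. Error bound for approximate low-rank recovery

Now let $b=\mathcal A(X_0+E)$, where $E$ is arbitrary and may depend on $X_0$. This covers approximately low-rank matrices as well as measurement errors.

Put $\nu=1-\beta$. For a symmetric probability measure $\mu$ and a smooth odd function $f$ with bounded derivative, define
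$$J_\mu(f)=\beta\iint\frac{f(x)-f(y)}{x-y}\,d\mu(x)\,d\mu(y)+\nu\int\frac{f(x)}x\,d\mu(x).$$
By the formula of [6], the divergence of $Y\mapsto f(Y)$ is $mn(J_{\mu_Y}(f)+o(1))$, uniformly in $Y$. Given $\tau,\omega>0$, set
$$\xi_\mu(x)=2\beta\operatorname{Re}\int\frac{d\mu(y)}{x-y+2i\tau}+\frac{\nu x}{x^2+\omega^2},\qquad f_\mu(x)=x-\frac{\xi_\mu(x)}{J_\mu(\xi_\mu)}.$$
Put $f_\mu=0$ if the denominator vanishes. In either case $J_\mu(f_\mu)=0$.

The algorithm has two stages. Here $\mathcal A^+$ is the pseudoinverse.

1. Starting from $F_0=0$, compute for $t=0,\dots,T$
$$Y_t=F_t+\delta^{-1}(\mathcal A^+b-PF_t),\qquad F_{t+1}=f_{\mu_{Y_t}}(Y_t).$$
2. Starting from $X^{(0)}=\mathcal A^+b+P^\perp Y_T$, iterate
$$X^{(j+1)}=X^{(j)}-g(X^{(j)})\,P^\perp S(X^{(j)}).$$

The first stage is orthogonal message passing [16, 22], with a smoothed form of the rotationally invariant denoiser of [24]. The second is a Polyak-type subgradient method, as in [9].

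**Theorem 4.1.** *Let the null spaces be quasirandom, and assume $\delta>\delta_0$ and $\|X_0\|\le\kappa$.*

(a) *For every $\zeta>0$ there are constants $\tau,\omega,T,e_0>0$ such that whp $|Y_T-X_0|\le\zeta$ for all $E$ with $|E|\le e_0$.*

(b) *If also* (H) *holds and $\sigma_r(X_0)\ge1$, there are constants $\tau,\omega,T,e_0,C>0$ and $\theta<1$ such that whp*
$$|X^{(j)}-X_0|\le\theta^j+C|E|\qquad\text{for all }j\ge0\text{ and all }|E|\le e_0.$$

Part (a) needs no spherical section property. It applies to all quasirandom entry patterns and Pauli sets in Proposition 1. Its proof rests on the following inequality.

**Lemma 4.2.** *If $0<k\le\beta$ and $0<\omega\le\sqrt\tau\le1$, then*
$$2J_\mu(\xi_\mu)-\int\xi_\mu^2\,d\mu\ \ge\ \int(4k+2\nu-x^2)_+\,d\mu-\frac{2k^2}\beta-25\sqrt\tau-\frac{\omega^2}{\tau^4}.$$

*Proof.* Write $2\beta\int(x+it-y)^{-1}d\mu(y)=u_t(x)-iv_t(x)$. Then $v_t=2\pi\beta\,\mathsf p_t*\mu$, where $\mathsf p_t$ is the Poisson kernel. Put $w=\int(x^2+\omega^2)^{-1}d\mu$.

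The divided difference of $(x-z)^{-1}$ is $-(x-z)^{-1}(y-z)^{-1}$. Expanding with this identity and the symmetry of $\mu$, we find that the left side is at least
$$\int(v_{2\tau}^2-2u_{2\tau}^2)\,d\mu+2\beta\nu\omega^2w^2+2\nu\int\frac{u_{2\tau}(x)}x\,\frac{\omega^2}{x^2+\omega^2}\,d\mu+\nu^2w.\tag{11}$$
Since $|u_{2\tau}(x)/x|\le\beta/(2\tau^2)$, the two middle terms total at least $\beta\nu\omega^2(2w^2-w/\tau^2)\ge-\omega^2/\tau^4$.

The function $v^2-2u^2$ is bounded and superharmonic above height $\tau$. Also $\int(u_\tau-iv_\tau)^3dx=0$, so $\int u_\tau^2v_\tau=\frac13\int v_\tau^3$. Hence the first term of (11) is at least $(6\pi\beta)^{-1}\int v_\tau^3\,dx$.

Let $a=\sqrt\tau$, and define $F(x)=(4k-(y-\nu/y)^2)_+$ with $y=|x|+2a$. The Cauchy–Schlömilch substitution gives
$$\int F^{3/2}dx\le\int(4k-t^2)_+^{3/2}dt=6\pi k^2.$$
From $v^3\ge3Fv-2F^{3/2}$ we obtain
$$\frac1{6\pi\beta}\int v_\tau^3\,dx\ge\int(\mathsf p_\tau*F)\,d\mu-\frac{2k^2}\beta.$$

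On $[x-a,x+a]$ we have $F\ge4k+2\nu-(|x|+3a)^2-\nu^2/(x^2+\omega^2)$. Moreover $0\le F\le4$, and $\mathsf p_\tau$ has mass at most $a$ outside $[-a,a]$. For $|x|\le2$ it follows that
$$(\mathsf p_\tau*F)(x)+\frac{\nu^2}{x^2+\omega^2}\ge(4k+2\nu-x^2)_+-25a.$$
For $|x|>2$ this is trivial, because $4k+2\nu\le4$. Integrate and substitute in (11). ∎

*Proof of Theorem 4.1.* (a) Fix $\lambda\in(1-\delta,1-\delta_0)$ and put
$$\alpha=\frac{1-\delta}\delta,\qquad q=\alpha\Big(\frac1\lambda-1\Big)<1,\qquad s_-=\frac{\delta\zeta^2}4,\qquad s_+=\max\Big\{\alpha\kappa^2,\frac{\zeta^2}4\Big\}.$$
Choose $T$ with $q^Ts_+\le\zeta^2/4$. Take $\omega=\tau^3$, where $\tau$ will depend only on these constants and on $\beta,\rho$. By passing to subsequences, we may assume that $\mu_{X_0}$ converges.

*Step 1: reduction to Gaussian measurements.* Let $E=0$. Successively replace each $\mu_{Y_t}$ in the algorithm by its limit $\mu_t$, which exists by Theorem 2.2. The resulting iteration is a program. So $\mu_t$ and $s_t=\lim|Y_t-X_0|^2$ may be computed with $P$ uniformly random.

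Below, $o(1)$ denotes a matrix whose norm $|\cdot|$ tends to 0 in probability. With $H_t=X_0-F_t$, we have $Y_t=X_0+\delta^{-1}WH_t+o(1)$.

*Step 2: the errors are Gaussian.* We use the conditioning method of [22]. After $t$ iterations we maintain the following:

- There are matrices $K_1,\dots,K_l$, orthonormal for $|\cdot|$. Up to $o(1)$, they and $H_0,\dots,H_{t-1}$ are fixed linear combinations of each other.
- We have $\delta^{-1}WK_i=\sqrt\alpha\,G^{(i)}+o(1)$, where the $G^{(i)}$ are independent copies of $G$, independent of $X_0$.
- Given $X_0$ and all $K_i,WK_i,G^{(i)}$, the projection $P$ is uniformly random on the complement of $\mathcal S=\operatorname{span}\{K_i,WK_i\}$. This span is $P$-invariant by (4).

For $t\ge1$, these properties show that $H_t=X_0-f_{\mu_{t-1}}(X_0+\sqrt{s_{t-1}}\,G')+o(1)$, where $G'$ is a unit linear combination of the $G^{(i)}$. Replace $H_t$ by this expression. For $t=0$ we have $H_0=X_0$.

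Gaussian integration by parts, concentration, and $J_{\mu_{t-1}}(f_{\mu_{t-1}})=0$ give $m^{-1}\langle H_t,G^{(i)}\rangle\to0$. The quantities $m^{-1}\langle H_t,K_i\rangle$ and $|H_t|$ converge by Theorem 2.2. So the projection of $H_t$ on $\mathcal S$ is a fixed combination of the $K_i$, up to $o(1)$.

If the remainder is not $o(1)$, normalize it to get $K_{l+1}$. Conditionally, $WK_{l+1}$ is, up to $o(1)$, a uniformly random matrix of norm $\sqrt{\delta(1-\delta)}$ orthogonal to $\mathcal S$ and $K_{l+1}$. It can therefore be coupled with a new independent $G^{(l+1)}$. This preserves the three properties and shows that
$$Y_t=X_0+\sqrt{s_t}\,G_t+o(1),\qquad s_t=\alpha\lim|H_t|^2,\tag{12}$$
where $G_t$ is a copy of $G$ independent of $X_0$.

*Step 3: the errors contract.* Rotate so that $X_0$ is supported on its first $r$ rows. Restrict $X_0+\sqrt s\,G$ to an $(n-r)$-dimensional space orthogonal to its first $r$ rows, chosen using those rows alone. The other rows are independent of this space, so
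$$\frac1m\,\mathbb E\sum_{i>r}\sigma_i(X_0+\sqrt s\,G)^2\le s\,\frac{(m-r)(n-r)}{mn}.$$

Take $k=\beta-\rho$, so that $1-\delta_0=k(k+\nu)/\beta$. Suppose that $s_t\le s_+$, and put $\bar s=\max\{s_t,s_-\}$. Keeping only the singular values with $i>r$, we get
$$\int(4k+2\nu-x^2/\bar s)_+\,d\mu_t-\frac{2k^2}\beta\ \ge\ \frac{k(4k+2\nu)-k(k+\nu)-2k^2}\beta=1-\delta_0.$$

Apply Lemma 4.2 after dividing $x,\tau,\omega$ by $\sqrt{\bar s}$. Write $\xi=\xi_{\mu_t}$ and $J=J_{\mu_t}(\xi)$. For small $\tau$, uniformly in $\bar s\in[s_-,s_+]$,
$$2J-\int\xi^2d\mu_t\ge\lambda/\bar s.$$
Hence $J\ge\lambda/(2s_+)$ and $J^{-2}\int\xi^2d\mu_t\le\bar s/\lambda$.

Now $H_{t+1}=\xi(Y_t)/J-(Y_t-X_0)$. By (12) and integration by parts, $m^{-1}\langle\xi(Y_t),Y_t-X_0\rangle\to s_tJ$. Thus
$$s_{t+1}=\alpha\Big(J^{-2}\int\xi^2d\mu_t-s_t\Big)\le\alpha\Big(\frac{\bar s}\lambda-s_t\Big)\le\max\{qs_t,\zeta^2/4\}.$$
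Since $s_0\le\alpha\kappa^2$, all $s_t$ are at most $s_+$, and $s_T\le\zeta^2/4$.

*Step 4: return to the actual algorithm.* The functions $\xi_\mu$ and $\xi_\mu'$ are bounded. Uniformly in $x$, they are Lipschitz in $\mu$ for the 1-Wasserstein distance. Since $J\ge\lambda/(2s_+)$, the map $\mu\mapsto f_\mu$ is Lipschitz in the same sense near $\mu_t$.

The distance between $\mu_Y$ and $\mu_{Y'}$ is at most $|Y-Y'|$. By induction on $t\le T$, the actual iterates differ from those of Step 1 by at most $C|E|+o(1)$, uniformly for small $|E|$. This proves (a).

(b) Let $c$ be as in (8). Apply (a) with $\zeta=c/400$, and decrease $e_0$ so that $e_0\le c^2/6600$. Write $X^{(j)}=X_0+E+Z_j$, where $Z_j$ is null. Put $z_j=|Z_j|$, $g_j=g(X^{(j)})$ and $e=|E|$. Then $z_0\le\zeta+e\le c/200$.

Suppose that $16e/c\le z_j\le c/200$. Then $|E+Z_j|^2\le cz_j/160$. Lemma 3.5 and (8) give
$$g_j\ge cz_j/2,\qquad m^{-1}\langle S(X^{(j)}),Z_j\rangle\ge g_j-cz_j/8\ge\tfrac34g_j.$$
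Since $|S(X^{(j)})|\le1$, it follows that
$$z_{j+1}^2\le z_j^2-\tfrac32g_j^2+g_j^2\le(1-c^2/8)\,z_j^2.$$

If instead $z_j<16e/c$, then $z_{j+1}\le z_j+g_j\le2z_j+e\le33e/c\le c/200$. So $z_j\le\max\{\theta^j,33e/c\}$ for all $j$, with $\theta=\sqrt{1-c^2/8}$. ∎

## 5. Conclusions

In the proportional regime, quasirandomness characterizes the null spaces that act on randomly oriented matrices as Gaussian ones do. The $p$-spherical section property with a proportional constant rules out the remaining exceptional directions. The size of that constant affects the convergence rate and the error bound, but not the thresholds $\delta_0$ and $\delta_1$.

We have not determined the threshold for global solutions of (3), and Theorem 3.1(b) is only local. It also remains to remove the bound on the condition number in Theorem 3.3, and to find a deterministic condition that gives sharp thresholds for ranks $r=o(n)$.
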